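\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{center}
{\large\bf A note on fixed-time consensus with a divergent settling-time integral}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two agents attracting each other through an odd function $\phi$ meet in finite time exactly when $1/\phi$ is integrable at $0$, and in fixed time exactly when it is integrable on $(0,\infty)$. This letter shows that most static undirected networks need neither condition. We construct one continuous non-monotone $\phi$, with $1/\phi$ integrable neither at $0$ nor at $\infty$, which gives fixed-time consensus on almost every unweighted graph and on every weighted complete graph without an almost equitable bipartition. The time bound depends on the network. On these networks, the same function synchronizes globally Lipschitz nodes in fixed time if the coupling is strong enough. On all remaining weighted complete graphs, the integral conditions are necessary.
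\end{abstract}

Key words: Fixed-time consensus; Synchronization; Osgood condition; Almost equitable partition; Random graph

\section{Introduction}
Finite-time stability (Haimo 1986; Bhat and Bernstein 2000) and fixed-time stability (Polyakov 2012) were brought to continuous consensus protocols mainly through power laws (Wang and Xiao 2010; Parsegov et al 2013). Lu, Liu and Chen (2015) treated time as a function of the state. They showed that $\dot V=-\mu(V)$ is finite-time or fixed-time stable if and only if $\int dV/\mu(V)$ converges at $0$ or on $(0,\infty)$, respectively. From this they obtained sufficient conditions for networks with general couplings, under subadditivity and monotonicity hypotheses. The general predefined-time protocols of Aldana-L\'opez et al (2019) also rest on a convergent integral of this kind.

The converse results that we know of use monotonicity. They go back to Osgood (1898). Bertozzi et al (2009) proved that his condition decides finite-time collapse in the aggregation equation, under monotonicity assumptions on the kernel. Kuang et al (2026) exclude premature consensus when the vector field has a nondecreasing majorant with divergent integral. In this letter we ask whether the scalar criterion of Lu et al, which requires no monotonicity, remains necessary for networks. The answer depends on the network, and it is usually negative.

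A \emph{network} is a symmetric irreducible matrix $A=(a_{ij})\in\mathbb R^{N\times N}$ with $N\ge2$, $a_{ij}\ge0$ and $a_{ii}=0$. It is \emph{complete} if $a_{ij}>0$ for all $i\ne j$. We write $a_*$ for its least positive entry and $d$ for its largest row sum. A \emph{coupling function} is a continuous odd $\phi:\mathbb R\to\mathbb R$ that is positive on $(0,\infty)$. Consider the consensus model
\begin{align}\label{cons}
\dot x_i=\sum_{j=1}^N a_{ij}\phi(x_j-x_i),\qquad x_i\in\mathbb R,
\end{align}
and the synchronization model
\begin{align}\label{sync}
\dot x_i=f(x_i)+\alpha\sum_{j=1}^N a_{ij}\Phi(x_j-x_i),\qquad x_i\in\mathbb R^n,
\end{align}
where $\Phi$ applies $\phi$ to each coordinate. In the notation of Lu et al, $\phi(s)=\mu(s^2)/s$, so that $\int dV/\mu(V)=2\int ds/\phi(s)$. Solutions need not be unique. Finite-time consensus means that \emph{every} solution satisfies $x_1=\dots=x_N$ from some time on. Fixed-time consensus means that one time serves for all solutions.

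We begin with the networks that inherit the scalar criterion. Call $A$ \emph{layered} if its vertices split into nonempty cells $V_1,\dots,V_m$, $m\ge2$, such that edges between different cells join only consecutive cells, and for $l'\ne l$ the sum $\sum_{j\in V_{l'}}a_{ij}$ is the same for all $i\in V_l$. This is an almost equitable partition whose quotient is a path. Weighted paths and distance-regular graphs are layered. A complete network is layered exactly when it has an almost equitable bipartition. It is well known that almost equitable partitions reduce the dynamics (Schaub et al 2016; Neuberger et al 2018), and this gives the following bound.

\begin{proposition}\label{layer}
If $A$ is layered, then for every coupling function $\phi$ and every $r>0$, some solution of \eqref{cons} does not reach consensus before time $\frac1{2d}\int_0^r ds/\phi(s)$.
\end{proposition}
\begin{proof}
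There is a solution that equals $X_l(t)$ on $V_l$, with $X_l(0)=lr$. As long as all $y_l=X_{l+1}-X_l$ are positive, we have $\dot X_{l+1}\ge-d\phi(y_l)$ and $\dot X_l\le d\phi(y_l)$. Hence $\int_{y_l(t)}^r ds/\phi(s)\le2dt$ for every $l$, until the first time one of them vanishes.
\end{proof}

Our main result goes in the opposite direction.

\begin{theorem}\label{main}
There are a class $\mathcal G$ of connected unweighted graphs, containing a fraction $1-o(1)$ of the labelled graphs on $N$ vertices as $N\to\infty$, and a coupling function $\phi$ with $\phi(s)\ge s$ for $s\ge0$ and
\begin{align}\label{div}
\int_0^1\frac{ds}{\phi(s)}=\int_1^\infty\frac{ds}{\phi(s)}=\infty,
\end{align}
such that the following holds. Let $A$ be a graph in $\mathcal G$, or a complete network that is not layered.
\begin{enumerate}
\item System \eqref{cons} reaches fixed-time consensus.
\item For every $n$ there is $T(A,n)<\infty$ with this property: if $f$ is globally $L$-Lipschitz in the $\ell^1$ norm, $\alpha>0$ and $\alpha a_*\ge nN^3L$, then every solution of \eqref{sync} is synchronized for all $t\ge T(A,n)/\alpha$.
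\end{enumerate}
\end{theorem}

Together with Proposition \ref{layer}, this settles the question for complete networks.

\begin{corollary}
For a complete network $A$, the following are equivalent.
\begin{enumerate}
\item $A$ has an almost equitable bipartition.
\item Every coupling function giving finite-time consensus on $A$ has $\int_0^1ds/\phi<\infty$.
\item Every coupling function giving fixed-time consensus on $A$ has $\int_0^\infty ds/\phi<\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
A triangle is layered exactly when two of its weights coincide. Under the function of Theorem \ref{main}, two isolated agents that start apart never meet. The triangle with weights $3,3,3$ has solutions that never reach consensus, while the triangle with weights $1,2,3$ reaches it in fixed time. That asymmetry can help synchronization is known in the different setting of heterogeneous nodes and linear stability (Zhang et al 2017).
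\end{remark}

\begin{remark}
The quadratic Lyapunov function $V=\frac12\sum_i(x_i-\bar x)^2$, with $\bar x$ the average, cannot detect this convergence. If $x$ is $s$ times the indicator of one vertex, then $V=c_1s^2$ and $\dot V=-c_2s\phi(s)$ with constants $c_1,c_2>0$. So every positive $\mu$ with $\dot V\le-\mu(V)$ has $\int_0^1 dV/\mu(V)=\infty$.
\end{remark}

\begin{remark}
No such example can be monotone. Indeed $D=\max_i x_i-\min_i x_i$ obeys $\dot D\ge-2d\max_{[0,D]}\phi$, so the integral condition remains necessary for the running maximum of $\phi$. Our function does not satisfy the monotonicity hypothesis of Lu et al.
\end{remark}

The idea is to cut many narrow wells into the graph of $\phi$. Two agents must cross every well slowly. A network is slow only when each of its edges is either in a well or collapsed. Suppose this happens in a triangle, with $x_2=x_3$. Since $\dot x_2-\dot x_3=(a_{12}-a_{13})\phi(x_1-x_2)$ at such a state, unequal weights then separate the two agents. The edges $12$ and $13$ reach the later wells at different times, and each pulls the other through. On general graphs an edge can also stay in a well and act as a rigid link between its ends. We add narrow spikes to $\phi$ to break these links.

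\section{Construction: Fixed-time consensus and synchronization}

For $x\in\mathbb R^N$, the \emph{gap} of an edge $ij$ is $|x_i-x_j|$. Let $g(x)$ be the largest gap, and let $\Lambda(x)=\sum_{i<j}|x_i-x_j|$, summed over all pairs. Both are seminorms, and $g\le\Lambda\le N^3g$. The next lemma is a variant of the ordered-sum argument of Hendrickx and Tsitsiklis (2013).

\begin{lemma}\label{clock}
Along every solution of \eqref{cons}, for almost every $t$,
\[
-\dot\Lambda\ \ge\ 2\sum_{i<j}a_{ij}\phi(|x_i-x_j|)\ \ge\ \|\dot x\|_1 .
\]
\end{lemma}
\begin{proof}
Put $r_i=\sum_j\sign(x_i-x_j)$. Almost everywhere,
$\dot\Lambda=\sum_ir_i\dot x_i=-\sum_{i<j}a_{ij}(r_i-r_j)\phi(x_i-x_j)$, and $x_i>x_j$ implies $r_i-r_j\ge2$. The second inequality is immediate from \eqref{cons}.
\end{proof}

Thus $\Lambda$ decreases strictly until consensus, and as in Lu et al we may regard time as a function of it. If $-\dot\Lambda\ge G(\Lambda)\ge0$ on a set of times at which $\Lambda\in J\subset(0,\infty)$, then this set has measure at most $\int_Jd\lambda/G(\lambda)$.

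\subsection{Consensus at one scale}
The class $\mathcal G$ is defined in Section \ref{random}. For an integer $k\ge2$, let $\mathcal K_k$ consist of the following networks with $N\le k$:
\begin{itemize}
\item the graphs in $\mathcal G$;
\item the complete networks with weights in $[1/k,k]$ in which every bipartition has two vertices on the same side whose total weights to the other side differ by at least $1/k$.
\end{itemize}
These families are compact and increasing, and they exhaust the networks of Theorem \ref{main}. On $\mathcal K_k$ we have $1/k\le a_*\le k$ and $d\le k^2$. The main step is to make the integral much larger than the settling time.

\begin{proposition}\label{block}
For every $k\ge2$ there are a coupling function $\psi$ and a number $T\ge k$ such that:
\begin{enumerate}
\item on $[0,\infty)$, $\psi(s)=\sqrt s$ outside $(1/2,2)$ and $\psi(s)\ge\sqrt s$ outside $(1,2)$;
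\item $\int_1^2ds/\psi(s)\ge2^kT$;
\item for $A\in\mathcal K_k$ and $\phi=\psi$, every solution of \eqref{cons} with $\Lambda(0)\le k$ is at consensus at time $T$.
\end{enumerate}
\end{proposition}

The proof ends in Section \ref{random}. Fix $k$ and set
\begin{gather*}
M=2^k(1+3^kk^4),\qquad h=\frac1{20k^3(M+1)},\qquad W=\{1+h,\dots,1+Mh\}\subset h\mathbb Z,\\
\gamma=\frac h8,\qquad P=\frac{k^2}{\gamma},\qquad H=3k,\qquad
\theta=k+\int_0^k\frac{k^{5/2}\,d\lambda}{2\sqrt{\dist(\lambda,h\mathbb Z)}}<\infty .
\end{gather*}
Two widths $0<\eta\le\sigma\le h/(10k)$ will be chosen later. Start from a fixed continuous function that is at least $\sqrt s$ on $[0,\infty)$, equals $\sqrt s$ outside $(1/2,2)$, and equals $P$ on $[3/4,3/2]$. For each $w\in W$, change its value
\begin{itemize}
\item to $\eta/\theta$ on the \emph{well} $[w-\eta/2,\,w+\eta/2]$,
\item to $HP$ on the \emph{spike} $[w+h/2,\,w+h/2+\sigma]$,
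\end{itemize}
and interpolate linearly on the adjoining intervals of length $\eta/2$. Let $\psi$ be the odd extension of the result, and let $T=(1+3^kk^4)\theta$. Item 1 is clear. Item 2 holds because the wells contribute $M\theta=2^kT$. Until the proposition is proved, we consider only the solutions in item 3, translated so that $\sum_ix_i=0$.

A \emph{stall point} is a vector $p\ne0$ with $\sum_ip_i=0$ whose gaps all lie in $W\cup\{0\}$. Each graph has finitely many. Since $NMh<1$, the integers $\sign(p_i-p_j)$ add up to zero around every cycle. So on edges they equal $v_i-v_j$ for an integer vector $v$, unique up to an additive constant. We call $v$ the \emph{type} of $p$. A type is determined on a spanning tree, so there are at most $3^k$ types. A solution \emph{visits} $p$ at time $t$ if $g(x(t)-p)\le\eta$.

\begin{lemma}\label{time}
A solution that visits at most $m$ stall points is at consensus at time $(1+mk^4)\theta$.
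\end{lemma}
\begin{proof}
While $p$ is visited, $|\Lambda-\Lambda(p)|\le k^3\eta$ and $-\dot\Lambda\ge2\eta/(k\theta)$. All visits to $p$ together therefore last at most $k^4\theta$.

Let $\rho$ be the largest distance from a gap of $x$ to $W\cup\{0\}$. If $\rho<h/N$, round the signed edge differences of $x$ to $\pm W\cup\{0\}$. The cycle sums of the rounded values lie in $h\mathbb Z\cap(-h,h)$, so they vanish. Hence $g(x-p)=\rho$ for some $p$ that is a stall point or zero. Since $\Lambda(p)\in h\mathbb Z$, we obtain
\[
\rho\ge k^{-3}\dist(\Lambda(x),h\mathbb Z).
\]
This inequality is trivial when $\rho\ge h/N$.

Suppose no stall point is being visited. Then either $\rho>\eta$, or $g(x)=\rho\le\eta$. In both cases the gap $y$ attaining $\rho$ satisfies $\psi(y)\ge\sqrt y\ge\sqrt\rho$, so $-\dot\Lambda\ge2\sqrt\rho/k$. Before consensus, such times have measure at most $\theta$.
\end{proof}

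A \emph{passage} is a segment of a solution that starts at a visit to a stall point $p$ and ends at a visit to a stall point $p'\ne p$ of the same type $v$. By Lemma \ref{time}, it suffices to choose $\sigma$ and $\eta$ so that there are no passages.

Call an edge \emph{active} if $v_i\ne v_j$, and \emph{inactive} otherwise. At both ends of a passage, $g(x-v)\le1/(20k^3)$, so $\Lambda$ drops by at most $1/10$. By Lemma \ref{clock}, $g(x-v)<1/4$ throughout. Thus active edges keep their orientation and have gaps in $[3/4,5/4]$, while inactive edges have gaps below $1/4$.

Now take a sequence of passages with $\eta\to0$, and either $\sigma\to0$ (\emph{first kind}) or $\sigma$ fixed (\emph{second kind}). Their durations are bounded by Lemma \ref{time}, and their velocities are bounded. Along a subsequence, the graph, $p$ and $p'$ are fixed, the weights and durations converge, and the curves converge uniformly. We may also assume that $\psi(|x_i-x_j|)/P$ converges weakly-$*$ on each active edge, to some $\tau_{ij}=\tau_{ji}\ge0$. After multiplying time by $P$, we get a Lipschitz curve $x$ from $p$ to $p'$, which we call a \emph{limit passage}. Its velocity $z=\dot x$ satisfies
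\begin{align}\label{limit}
z_i&=\sum_{j:\,v_j\ne v_i}a_{ij}\tau_{ij}(v_j-v_i)+e_i,\\
e_i&=\frac1P\sum_{j:\,v_j=v_i}a_{ij}\sign(x_j-x_i)\sqrt{|x_j-x_i|},\qquad |e_i|\le\gamma.\nonumber
\end{align}
All statements about $z$ and $\tau$ are meant for almost every time.

For the first kind, $\tau_{ij}=1$ whenever the gap lies outside the finite set $\Gamma=W\cup(W+h/2)$. For the second kind, let $\Gamma$ consist of $W$ and the endpoints of the spikes. Off $\Gamma$, we then have $\tau_{ij}=H$ inside a spike and $\tau_{ij}=1$ elsewhere, and $\tau_{ij}\le1$ when the gap lies in $W$.

Call an active edge \emph{still} at a given time if $z_i=z_j$, and \emph{moving} otherwise. A Lipschitz function has zero derivative almost everywhere on a level set, so an edge whose gap lies in $\Gamma$ is still. Consequently \emph{a moving edge has $\tau=1$ for the first kind, and $\tau\in\{1,H\}$ for the second kind}.

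\subsection{Complete networks}\label{complete}
Put $\beta_i=\sum_ja_{ij}(v_j-v_i)$. Two vertices $i,j$ form a \emph{separating pair} if $\beta_i-\beta_j\ge1/k$ and they are joined both by a path of active edges and by a path of inactive edges.

\begin{lemma}\label{pair}
For a limit passage of the first kind, consider the property
\begin{align}\label{dich}
\text{at almost every time, the active edges are all still or all moving.}
\end{align}
It holds if $v$ takes two values and the active edges form a connected graph. Whenever it holds, there is no separating pair.
\end{lemma}
\begin{proof}
Let $v$ take two values, and let $ij$ be an edge with $v_i>v_j$. In \eqref{limit}, every active edge at $i$ or at $j$ contributes a nonnegative amount to $z_j-z_i$. If one of them is moving, then $z_j-z_i\ge1/k-2\gamma>0$, so $ij$ is moving too. Connectedness gives \eqref{dich}.

Now assume \eqref{dich}, and let $i,j$ be a separating pair. When all active edges are still, $z_i=z_j$. When all are moving, $z_i-z_j\ge1/k-2\gamma>0$. Since $x_i=x_j$ at both $p$ and $p'$, the second case has measure zero. So all active gaps are constant and $p=p'$, a contradiction.
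\end{proof}

On a complete network every type takes two values, and the active edges form a complete bipartite graph. The definition of $\mathcal K_k$ supplies a separating pair. Hence \emph{the complete networks in $\mathcal K_k$ have no limit passage of the first kind}.

\subsection{Almost all graphs}\label{random}
Write $d_X(i)$ for the number of neighbours of $i$ in a set $X$. Let $\mathcal G$ consist of the graphs with $N\ge N_0$ vertices that have the four properties below. The absolute constant $N_0$ is taken large enough for the estimates of this subsection.
\begin{description}
\item[(G1)] If $X,Y$ are disjoint and $1\le q=|X|+|Y|\le\frac13\log_2N$, then between $2^{-q-1}N$ and $2^{-q+1}N$ other vertices are adjacent to all of $X$ and to none of $Y$.
\item[(G2)] Any two disjoint sets of at least $3\log_2N$ vertices each are joined by an edge.
\item[(G3)] Let $X$ consist of one or two vertices, let $m\in\mathbb Z$, and let $\xi\in\{0,\pm1\}^N$ have support not contained in $X$. If at least $N/8$ common neighbours $b$ of $X$ lie outside this support, then at least $N/100$ of them satisfy $(A\xi)_b\ne m$.
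\item[(G4)] Every set $C$ with $N^{0.9}\le|C|\le3N/4$ contains an edge whose ends have different nonzero numbers of neighbours outside $C$.
\end{description}

\begin{lemma}\label{prob}
A uniformly random graph on $N$ vertices lies in $\mathcal G$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
In (G1) there are $e^{O(\log^2N)}$ choices, and by Chernoff's bound each fails with probability $e^{-\Omega(N^{2/3})}$. Property (G2) fails with probability at most $N^{2q}2^{-q^2}=o(1)$, where $q=\lceil3\log_2N\rceil$.

For (G3) we may assume $|m|\le N$. Condition on the edges meeting $X$, and let $q\ge1$ be the size of the support outside $X$. For the vertices $b$ in question, the events $(A\xi)_b=m$ are independent and have probability at most $\min\{1/2,q^{-1/2}\}$. There are $e^{o(N)}$ choices with $q\le N^{0.95}$, and each fails with probability $e^{-\Omega(N)}$. For larger $q$, failure requires at least $N/9$ of these events. This has probability at most $2^Nq^{-N/18}$, against $3^NN^{O(1)}$ choices.

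For (G4), note that under (G2) a maximal matching in $C$ has at least $|C|/3$ edges. Condition on the graph inside $C$, and fix such a matching if there is one. The numbers of outside neighbours are independent binomial variables with at least $N/4$ trials. So each matching edge is unsuitable with probability $O(N^{-1/2})$, independently of the others. There are at most $(eN^{0.1})^q$ sets of size $q\ge N^{0.9}$, and $\sum_{q\ge1}\big(O(N^{0.1-1/6})\big)^q=o(1)$.
\end{proof}

The next lemma shows that only one form of limit passage of the first kind can survive on these graphs.

\begin{lemma}\label{first}
Consider a limit passage of the first kind on a graph in $\mathcal G$. After replacing $x$ by $-x$ if necessary, $v$ takes three values, on sets $U,B,C$ from top to bottom, with $|C|\ge N^{0.9}$. Moreover, the gaps of all $B$--$C$ edges are constant in time.
\end{lemma}
\begin{proof}
By (G1), any four vertices have a common neighbour. Hence $v$ takes two or three values. Also, the active edges form a connected graph, because a common neighbour of the ends of two active edges is joined to each of them by an active edge.

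\medskip\noindent\emph{Case 1: two values, and the smaller level set $C$ has at least two vertices.}
By Lemma \ref{pair}, it suffices to find a separating pair. If $|C|\ge N^{0.9}$, then (G4) provides one. Otherwise take $c\in C$ and apply (G3) with $X=\{c\}$ and $\xi=1_C$. It gives two neighbours of $c$ outside $C$ with different values of $d_C$. By (G1) they have a common neighbour outside $C$, so they form a separating pair.

\medskip\noindent\emph{Case 2: two values, and one level set is a single vertex $c$.}
We may assume that $c$ is on the lower level. Let $B$ be its set of neighbours, let $E$ be the set of remaining vertices, and put $y_b=x_b-x_c$ for $b\in B$. Since the graph minus $c$ is connected, $p$ is constant on $B\cup E$, and all $y_b$ start at the same $w\in W$. By \eqref{dich}, at almost every time either all $\dot y_b=0$ or all $\dot y_b\le-1$.

Let $t_0$ be the last time at which all $y_b=w$. Up to $t_0$ all active edges are still, so \eqref{limit} gives
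\[
\sum_iz_i^2=\sum_iz_ie_i=-\frac{d}{dt}\,\frac2{3P}\sum_{ij\text{ inactive}}|x_i-x_j|^{3/2}.
\]
The last sum is nonnegative and initially zero. Hence $x(t_0)=p$, and we may take $t_0=0$.

Let $t_1>0$ be the next time at which all $y_b$ lie in $\Gamma$. On $(0,t_1)$ some $\tau_{bc}$ equals $1$, so $z_c\ge1$ and all active edges are moving. In particular $t_1\le1$, and $|y_b-y_{b'}|\le2\gamma t_1<h/2$ at time $t_1$. As $\Gamma$ has spacing $h/2$, all $x_b(t_1)$ are equal.

On the other hand, for $0<t<t_1$, $b,b'\in B$ and $i\in E$ we have $|x_b-x_{b'}|\le2\gamma t$ and $|x_i-x_b-t|\le2\gamma t$. Therefore
\[
z_b=-1+e_b,\qquad \big|Pe_b-d_E(b)\sqrt t\,\big|\le N\sqrt{2\gamma t}<\tfrac12\sqrt t .
\]
Property (G4), applied to $B\cup\{c\}$, gives $b,b'\in B$ with $d_E(b)>d_E(b')$. Then $z_b>z_{b'}$ on $(0,t_1)$, which contradicts $x_b(t_1)=x_{b'}(t_1)$.

\medskip\noindent\emph{Case 3: three values.}
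We may assume $|U|\le|C|$. No edge joins $U$ to $C$, so $|U|<3\log_2N$ by (G2). For $u\in U$ and $c\in C$, all common neighbours lie in $B$, and $z_u\le\gamma$, $z_c\ge-\gamma$.

Consider a time at which some $c\in C$ has a still edge. Put
\[
\zeta=z_c,\qquad I=\{i\in U\cup C:z_i=\zeta\},\qquad \xi=1_{U\setminus I}-1_{C\setminus I}.
\]
If $bc$ is still, then the edges from $b$ to the support of $\xi$ are moving and have $\tau=1$. So \eqref{limit} yields
\begin{align}
|(A\xi)_b-\zeta|&\le\gamma+\sum_{i\in I}a_{ib}\tau_{ib}&&\text{if $bc$ is still},\label{bal}\\
\sum_{b\in B}a_{ib}\tau_{ib}&\le|\zeta|+\gamma&&\text{if $i\in I$}.\label{load}
\end{align}

Suppose $\zeta\le\gamma$. By \eqref{load}, no vertex of $I$ has a moving edge. By \eqref{bal}, every neighbour $b\in B$ of $c$ has $|(A\xi)_b|\le2\gamma+2N\gamma<1$, that is, $(A\xi)_b=0$. Take $u\in U$. By (G3), the support of $\xi$ lies in $\{u,c\}$. But $\xi_c=0$, and then $\xi_u=(A\xi)_b=0$ for a common neighbour $b$. So in this event $I=U\cup C$, and \emph{all active edges are still}.

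Suppose instead $\zeta>\gamma$. Then $I\subset C$, and \eqref{limit} gives
\begin{align}\label{up}
\zeta\le d_U(b)-d_{C\setminus I}(b)+\gamma\qquad\text{if $bc$ is still}.
\end{align}
Thus $\zeta\le|U|+\gamma$, and $c$ has at most $|U|$ moving edges. We now distinguish two sizes of $C$.

\medskip\noindent\emph{Case 3a: $|C|<N^{0.9}$.}
If $\zeta>\gamma$, the sum of \eqref{load} over $i\in I$ is at most $|C|(|U|+1)=o(N)$. By \eqref{bal}, all but $o(N)$ neighbours $b$ of $c$ then satisfy $|(A\xi)_b-\zeta|<1/2$. This contradicts (G3) with $X=\{c\}$, since $\xi=1$ on $U$. So a still edge at $C$ forces all active edges to be still. The same argument works with $U$ and $C$ exchanged, because $|C|$ and $|U|(|C|+1)$ are $o(N)$ too. This proves \eqref{dich}.

By (G3) with $X=\{c\}$ and the vector $1_U-1_C$, any $c\in C$ has two neighbours in $B$ with different values of $\beta=d_U-d_C$. By (G1) they have a common neighbour in $B$. They form a separating pair, contradicting Lemma \ref{pair}.

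\medskip\noindent\emph{Case 3b: $|C|\ge N^{0.9}$.}
Now (G1) gives $|U|\le\frac15\log_2N$ and $|C|\le3N/4$. Suppose $\zeta>\gamma$, and take any $c'\in C$ and $u\in U$. By (G1), more than $|U|$ vertices are adjacent to $c,c',u$ and to no other vertex of $U$. One of them has a still edge to $c$, and for it \eqref{up} gives $c'\in I$ and $\zeta\le1+\gamma$. So whenever some $B$--$C$ edge is still, $z$ is constant on $C$ and at most $1+\gamma$ there.

Take from (G4) an edge $c_1c_2$ in $C$ with $d_B(c_1)>d_B(c_2)$. When all $B$--$C$ edges are moving, $z_{c_1}-z_{c_2}\ge1-2\gamma$. At other times $z_{c_1}=z_{c_2}$. Since $x_{c_1}=x_{c_2}$ at both ends, the former times have measure zero. Therefore, almost always,
\begin{align}\label{rigid}
z\equiv\zeta\le1+\gamma\text{ on }C,\quad\text{and each $c\in C$ has at most one edge with $\tau\ge1$.}
\end{align}
Any two vertices of $B$ have a common neighbour that is also adjacent to $U$ and to $C$, and hence lies in $B$. So $p$ and $p'$ are constant on $B$. By \eqref{rigid}, all $B$--$C$ gaps have the same net change $\Delta$ from $p$ to $p'$.

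Consider a time at which some $b_1\in B$ has a moving edge to $C$. Then $|\zeta-1|\le\gamma$. Fix $c\in C$. A vertex of $B$ with no neighbour in $U$ has $z\le\gamma<\zeta$, so by \eqref{rigid} at most one such vertex is adjacent to $c$. All other neighbours of $c$ with no neighbour in $U$ lie in $C$. It follows from (G1) that any two vertices of $B$ have more than $|U|$ common neighbours in $C$. By \eqref{rigid}, $b_1$ is then the only vertex of $B$ with $z\ne\zeta$. Moreover $z_{b_1}\le\gamma$, since otherwise all its active edges would be moving, giving $z_{b_1}\le|U|-d_C(b_1)+\gamma<0$. So the $B$--$C$ gaps never increase.

At such a time, sum \eqref{limit} over $(B\cup C)\setminus\{b_1\}$. Every active edge leaving this set is moving. Since $|\zeta-1|\le\gamma$ and $2N\gamma<1$, integrality gives
\[
d_U(b_1)-d_C(b_1)=\sum_{b\in B}d_U(b)-|B|-|C|+1 .
\]
The right side depends only on $v$. By (G3) with $X=\{u,c\}$ and the vector $1_U-1_C$, some neighbour $b\in B$ of $c$ has a different value of $d_U-d_C$. The edge $bc$ is almost never moving, so $\Delta=0$. Being monotone, all $B$--$C$ gaps are constant.
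\end{proof}

The spikes remove this last possibility.

\begin{proof}[Proof of Proposition \ref{block}]
We can fix $\sigma$ so that, for every $\eta\le\sigma$, every passage lies on a graph of $\mathcal G$, has a type as in Lemma \ref{first}, and keeps each $B$--$C$ gap within $h/4$ of its value at $p$. Otherwise, exceptions with $\sigma\to0$ would produce a limit passage of the first kind contradicting Section \ref{complete} or Lemma \ref{first}.

Suppose that passages exist for arbitrarily small $\eta$. We obtain a limit passage of the second kind whose $B$--$C$ gaps stay away from the spikes. Every $B$--$C$ edge has $\tau\le1$, with equality whenever its gap differs from the initial value. For an edge $ub$ with $u\in U$, \eqref{limit} now gives
\begin{align}\label{kick}
\tau_{ub}=H\quad\Longrightarrow\quad z_b\ge H-N-\gamma>N+\gamma\ge z_c\quad\text{for all }c\in C .
\end{align}
Thus moving $B$--$C$ edges have $\tau=1$, and so do all moving edges at a vertex of $B$ that has a still edge to $C$. These are the only properties of the first kind used to derive \eqref{rigid}. So \eqref{rigid} holds again, and the $B$--$C$ gaps have a common net change $\Delta$.

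By \eqref{rigid} and continuity, at every time each $c\in C$ has at most one active edge whose gap differs from its initial value. As $d_B(c)\ge2$, we get $\Delta=0$. Since $p\ne p'$, the gap from some $u\in U$ to $B$ has different values $w,w'\in W$ at $p$ and $p'$.

Fix $c\in C$, and let $w_c$ be its initial gap to $B$. The function $x_u-x_c-w_c$ runs from $w$ to $w'$, so it lies in the interior of a spike on a set of times of positive measure. At each such time, some common neighbour $b$ of $u$ and $c$ has $x_b-x_c=w_c$, and then $x_u-x_b$ lies inside the spike. At almost every such time, $bc$ is therefore still and $\tau_{ub}=H$. This contradicts \eqref{kick}.

Hence for small $\eta$ there is no passage. Every solution visits at most $3^k$ stall points, and Lemma \ref{time} gives item 3.
\end{proof}

\subsection{Fixed-time synchronization}
It remains to place copies of these functions at widely separated scales.

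\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{prob} gives the size of $\mathcal G$. Item 1 is the case $f=0$, $n=1$, $\alpha=1$ of item 2.

Let $\psi_k$ and $T_k$ be given by Proposition \ref{block}. There is $\delta_k>0$ with the following property. Let $A\in\mathcal K_k$, and let $y:[0,T_k]\to\mathbb R^N$ be absolutely continuous with $\Lambda(y)\le k$ throughout. Then
\begin{align}\label{robust}
\Big|\dot y_i-\sum_ja_{ij}\psi_k(y_j-y_i)\Big|\le\delta_k\ \text{ a.e., for all } i\quad\Longrightarrow\quad\Lambda(y(T_k))<1/k .
\end{align}
Indeed, otherwise the compactness of $\mathcal K_k$ and the Arzel\`a--Ascoli theorem would give an exact solution contradicting Proposition \ref{block}. Choose an integer $m_k$ so large that $\kappa_k=2^{-k}/(m_kT_k)$ satisfies $4k\kappa_k\le\delta_k$ and $\psi_k(s)\ge\kappa_ks$ on $[0,2k]$.

\medskip\noindent\emph{The coupling function.}
Assign to each $l\in\mathbb Z$ an integer $k(l)\ge2$, so that every $k\ge2$ occurs exactly $m_k$ times among $l\ge0$ and exactly $m_k$ times among $l<0$. Then $\sum_l\kappa_{k(l)}T_{k(l)}=1$. For scales $R_l>0$ and $k=k(l)$, put
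\[
\phi_l(s)=\frac{R_l}{\kappa_k}\psi_k\Big(\frac s{R_l}\Big),\qquad S_l=kR_l,\qquad
\omega_l=\frac{\sqrt{R_l}}{\kappa_k},\qquad \varepsilon_l=\frac{\delta_kR_l}{2k^2\kappa_k}.
\]
Thus $\phi_l(s)=\omega_l\sqrt s$ for $s\ge0$ outside $(R_l/2,2R_l)$. Take $R_0=1$, and take each ratio $R_l/R_{l-1}$ so large that
\[
4S_{l-1}\le R_l,\qquad\omega_{l-1}\le\omega_l,\qquad
\max\Big\{2\varepsilon_{l-1},\ \omega_l\sqrt{2S_{l-1}},\ \max_{[0,S_{l-1}]}\phi_{l-1}\Big\}\le\varepsilon_l .
\]
Define $\phi=\phi_l$ on $[2S_{l-1},S_l]$. On $[S_{l-1},2S_{l-1}]$, let $\phi(s)/\sqrt s$ run linearly from $\omega_{l-1}$ to $\omega_l$. On $(0,2S_{l-1}]$ both $\phi$ and $\phi_l$ lie between $0$ and $\varepsilon_l$, and $\varepsilon_l\to0$ as $l\to-\infty$. So $\phi$ extends to a coupling function, and
\begin{align}\label{close}
|\phi-\phi_l|\le\varepsilon_l\quad\text{on }[-S_l,S_l].
\end{align}
On $[2S_{l-1},2S_l]$ we have $\phi(s)\ge\phi_l(s)\ge s$. Also
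$\int_{R_l}^{2R_l}ds/\phi\ge2^k\kappa_kT_k=1/m_k$. Summing over $l<0$ and over $l\ge0$ proves \eqref{div}.

Let $\phi_*(s)=\omega_l\sqrt s$ on $(2S_{l-1},2S_l]$. This function is nondecreasing, and $\phi\ge\phi_*$ outside $\bigcup_l(R_l,2R_l)$. Since $\sqrt{2k}\le T_k$,
\begin{align}\label{star}
\int_0^\infty\frac{ds}{\phi_*(s)}\le\sum_l2\sqrt{2k(l)}\,\kappa_{k(l)}\le2 .
\end{align}

\medskip\noindent\emph{The settling time.}
Put $\nu=nN^3$. After rescaling time, we may assume $\alpha=1$ and $L\le a_*/\nu$. Now let $\Lambda=\sum_{i<j}\|x_i-x_j\|_1$, and let $g$ be the largest gap over all coordinates, so that $g\le\Lambda\le\nu g$. The computation in Lemma \ref{clock}, together with $\phi(g)\ge g$, gives
\[
\dot\Lambda\le L\Lambda-2a_*\phi(g)\le-a_*\phi(g)\le-a_*\Lambda/\nu .
\]
Let $I_l$ be the time interval on which $R_l\le\Lambda\le2\nu R_l$. At times outside all $I_l$ with $\Lambda>0$, we have $g\notin\bigcup_l(R_l,2R_l)$, so $-\dot\Lambda\ge a_*\phi_*(\Lambda/\nu)$. By \eqref{star}, these times have measure at most $2\nu/a_*$. Each $I_l$ has length at most $(\nu/a_*)\log(2\nu)$.

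For all $l$ outside a finite set depending only on $A$ and $n$, the number $k=k(l)$ satisfies $k\ge2\nu$ and $A\in\mathcal K_k$. We claim that then $|I_l|\le\kappa_kT_k$. Otherwise $I_l$ contains an interval $[t_0,t_0+\kappa_kT_k]$. Consider any one coordinate of
\[
y_i(t)=\frac1{R_l}\Big(x_i(t_0+\kappa_kt)-\int_{t_0}^{t_0+\kappa_kt}f(x_1(s))\,ds\Big),\qquad0\le t\le T_k .
\]
It has $\Lambda(y)\le2\nu\le k$. By \eqref{close}, it satisfies the consensus equation for $\psi_k$ up to an error of at most
\[
\frac{\kappa_k}{R_l}\big(2\nu R_lL+k^2\varepsilon_l\big)\le2k\kappa_k+\frac{\delta_k}2\le\delta_k .
\]
Applying \eqref{robust} to each coordinate gives $\Lambda(x(t_0+\kappa_kT_k))<nR_l/k<R_l$, a contradiction.

These intervals therefore have total length at most $1$. Altogether, the time during which $\Lambda>0$ is bounded by a constant $T(A,n)$. Since $\Lambda$ is nonincreasing, it vanishes from that time on.
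\end{proof}

\section{Conclusion}
The integral criterion for finite-time and fixed-time stability is exact for two agents, and it remains necessary on layered networks. It can be dropped altogether on every other complete network and on almost every unweighted graph, with one coupling function serving for all of them. This function oscillates strongly and is obtained by compactness, so we have no explicit bound for $T(A,n)$. Our synchronization result also assumes Lipschitz nodes, which is stronger than the one-sided condition of Lu et al. We do not know whether, among all networks, the layered ones are the only ones on which the criterion is necessary.

\bigskip
\noindent{\bf\Large References}
\begin{description}
\item Osgood, W.~F. (1898). Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung, \emph{Monatsh. Math. Phys.}, 9, 331--345.

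\item Haimo, V.~T. (1986). Finite time controllers, \emph{SIAM J. Control Optim.}, 24(4), 760--770.

\item Bhat, S.~P., and Bernstein, D.~S. (2000). Finite-time stability of continuous autonomous systems, \emph{SIAM J. Control Optim.}, 38(3), 751--766.

\item Bertozzi, A.~L., Carrillo, J.~A., and Laurent, T. (2009). Blow-up in multidimensional aggregation equations with mildly singular interaction kernels, \emph{Nonlinearity}, 22, 683--710.

\item Wang, L., and Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents, \emph{IEEE Trans. Autom. Control}, 55(4), 950--955.

\item Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems, \emph{IEEE Trans. Autom. Control}, 57(8), 2106--2110.

\item Parsegov, S., Polyakov, A., and Shcherbakov, P. (2013). Fixed-time consensus algorithm for multi-agent systems with integrator dynamics, \emph{Proc. 4th IFAC Workshop on Distributed Estimation and Control in Networked Systems}, 110--115.

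\item Hendrickx, J.~M., and Tsitsiklis, J.~N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Autom. Control}, 58(1), 214--218.

\item Lu, W.~L., Liu, X.~W., and Chen, T.~P. (2015). A note on finite-time and fixed-time stability, arXiv:1507.07160.

\item Schaub, M.~T., et al. (2016). Graph partitions and cluster synchronization in networks of oscillators, arXiv:1608.04283.

\item Zhang, Y., Nishikawa, T., and Motter, A.~E. (2017). Asymmetry-induced synchronization in oscillator networks, arXiv:1705.07907.

\item Neuberger, J.~M., Sieben, N., and Swift, J.~W. (2018). Synchrony and anti-synchrony for difference-coupled vector fields on graph network systems, arXiv:1805.04144.

\item Aldana-L\'opez, R., G\'omez-Guti\'errez, D., Jim\'enez-Rodr\'iguez, E., S\'anchez-Torres, J.~D., and Loukianov, A.~G. (2019). On predefined-time consensus protocols for dynamic networks, arXiv:1910.08450.

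\item Kuang, J., et al. (2026). Sufficient conditions for exact convergence time in prescribed-time control, arXiv:2610.30147.
\end{description}

\end{document}
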